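# A Critical Degree and Sharp Sample Sizes for Regularized Non-Negative Score Matching under Weak Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized score matching estimates the conditional independence graph of a Gaussian distribution truncated to the non-negative orthant. For $m$ variables and maximum degree $d$, Lin, Drton and Shojaie (2016) gave a sufficient sample size of order $d^2(\log m)^8$ under an irrepresentability condition. We determine how far this can be improved, for their estimator and for versions that replace its weight $x^2$ by a fixed nondecreasing weight $h$ satisfying mild smoothness and growth conditions. Our sharp results concern centered models with unit diagonal, fixed $d$, and interactions of sufficiently small size $\theta$.

First, there is an explicit critical degree. For $h(x)=x^2$, all graphs with $d\le4$ can be recovered. For some forests with $d=5$, the entire solution path misses the graph with probability tending to one as $m$ and the sample size grow, at any relative rate. Second, below the critical degree the worst-case sample size has exact order $\theta^{-2}\log m+\theta^{-1}h(\sqrt{\log m})\log m$. The exponent 8 can thus be lowered to 2 and no further. Third, changing $h$ can raise the critical degree, but for large $d$ the best weight needs $\exp\{(1+o(1))\sqrt{d/(2\pi-4)}\}\,\theta^{-2}\log m$ samples. Fitting an unpenalized intercept, whose true value is zero, removes both the critical degree and this exponential factor.

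## 1. Introduction

An undirected graphical model records which pairs of variables remain dependent when all others are held fixed. For non-negative data, a basic example is the centered truncated Gaussian model

$$
q(x\mid\mathbf K)\propto\exp\{-\tfrac12x^T\mathbf Kx\},\qquad x\in\mathbb R_+^m, \tag{1.1}
$$

with $\mathbf K=(\kappa_{jk})$ positive definite. Its graph joins $j$ and $k$ exactly when $\kappa_{jk}\ne0$. The normalizing constant is intractable, which makes score matching (Hyvärinen, 2005, 2007) attractive.

Lin, Drton and Shojaie (2016) added an $\ell_1$ penalty to Hyvärinen's non-negative loss, which weights the $j$th coordinate by $x_j^2$. Their Corollary 2 asserts graph recovery from order $d^2(\log m)^8$ samples under irrepresentability. They noted that the exponent might be suboptimal, but read their experiments as indicating that it could not be lowered much. Yu, Drton and Shojaie (2018, 2019) introduced general weights $h(x_j)$ and obtained order $d^2\log m$ for bounded $h$, again under irrepresentability. These results leave open the correct exponent for unbounded weights, and they do not say when irrepresentability holds.

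We answer both questions for models with unit diagonal, fixed maximum degree, and off-diagonal entries in $\{0,\pm\theta\}$ for small $\theta$. We treat the symmetric estimator with unpenalized diagonal, and any fixed weight that is admissible in the sense of Section 2.1.

1. Each weight has an explicit index $\gamma(h)$. All graphs of maximum degree $d$ can be recovered if $\gamma(h)>\sqrt{9d^2-8d}-d$. Under the reverse strict inequality some cannot, whatever the tuning parameter. For $h(x)=x^2$ the transition lies between degrees four and five.
2. Below the transition, the worst-case sample size has order $\theta^{-2}\log m+\theta^{-1}h(\sqrt{\log m})\log m$. At fixed $\theta$ this is $(\log m)^2$ for $h(x)=x^2$, and it is $\log m$ only for bounded $h$.
3. For large $d$, the best admissible weight needs $\exp\{(1+o(1))\sqrt{d/(2\pi-4)}\}\,\theta^{-2}\log m$ samples. With a bounded weight and an unpenalized intercept, $C_h\theta^{-2}\log m$ samples suffice at every degree.

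The critical degree comes from the positive means of the variables. Shrinking the edges at a node can leave a nearly constant error in its fitted score, and any non-negative variable can partly correct that error. Under the symmetry constraint, one false edge corrects two such nodes for a single penalty.

Failure of the lasso when irrepresentability is violated is classical (Zhao and Yu, 2006; Wainwright, 2009). For graphical models, Meinshausen (2008) and Bento and Montanari (2009) gave examples that require sufficiently strong dependence. Ours persist at a fixed degree as the dependence tends to zero. Fan et al. (2026) showed that penalizing main effects in score matching can create false edges, and that profiling them out makes the Hessian block-diagonal at product distributions. The latter fact underlies our positive result for intercepts, an option proposed by Yu et al. (2018).

Our upper bounds use the primal-dual witness method of Wainwright (2009) and a two-term tail bound of the kind known for sub-Weibull variables (Kuchibhotla and Chakrabortty, 2022). One lower bound uses the single-large-observation mechanism of Nagaev (1969). To our knowledge, the critical degree and the lower bounds are new.

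Section 2 defines the estimators. Section 3 computes the worst-case irrepresentability constant and states the theorems, which are proved in Section 4. Section 5 discusses their scope, and Appendix A collects concentration results.

### Notation

We write $L=\log m$, with $m\ge2$, and $\mathbb E_n$ for the average over $n$ observations. The norm $\|\cdot\|_\infty$ is entrywise, and $\|\cdot\|_{\infty,\infty}$ is the maximum absolute row sum. The variable $Z$ is standard half-normal, with mean $\mu=\sqrt{2/\pi}$ and variance $\sigma^2=1-2/\pi$. Positive constants $c,C$ may change from line to line.

## 2. Regularized Score Matching

### 2.1 Weight functions

Call $h:[0,\infty)\to[0,\infty)$ *admissible* if it is nondecreasing and locally Lipschitz, vanishes exactly at $0$, and satisfies $xh'(x)\le Ch(x)$ for $x\ge1$. Then $\bar h=1+h$ grows at most polynomially, and

$$
h'\le C\bar h,\qquad \bar h(2x)\le C\bar h(x),\qquad \lim_{x\to\infty}\frac{h(x+1)}{h(x)}=1. \tag{2.1}
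$$

Multiplying $h$ by a constant only rescales the tuning parameter, so we normalize $Eh(Z)=1$. Define

$$
a=E[Zh(Z)],\quad b=E[Z^2h(Z)],\quad V=E[h(Z)^2],\quad \gamma=\gamma(h)=\frac{(\pi-2)\,b}{b-a^2}. \tag{2.2}
$$

Thus $a$ and $b-a^2>0$ are the mean and variance of the law $\nu$ that has density $h$ with respect to the law of $Z$. Monotonicity of $h$ gives $a\ge\mu$ and $b\ge1$. In particular, $a\mu<b$.

**Example 1.** For $h(x)\propto x^p$ with $p\ge1$, the law $\nu$ is $\chi_{p+1}$. Hence

$$
\gamma(x)=\frac{4(\pi-2)}{4-\pi}\approx5.32,\qquad \gamma(x^2)=\frac{3\pi(\pi-2)}{3\pi-8}\approx7.55.
$$

Since $b=p+1$ and $\operatorname{Var}(\chi_{p+1})\to1/2$, we have $\gamma(x^p)\sim(2\pi-4)p$ as $p\to\infty$. The weights $\log(1+x)$ and $\min(x,c)$ of Yu et al. (2018) are also admissible.

### 2.2 Estimators

For symmetric $\mathbf K$ and $\eta\in\mathbb R^m$, let $r_j=(\mathbf KX)_j-\eta_j$. The empirical score matching loss is

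$$
\hat J(\mathbf K,\eta)=\sum_{j=1}^m\mathbb E_n\Big[\tfrac12h(X_j)r_j^2-h'(X_j)r_j-h(X_j)\kappa_{jj}\Big].
$$

The *centered estimator* minimizes $\hat J(\mathbf K,0)+\lambda\sum_{j<k}|\kappa_{jk}|$ over symmetric matrices. For $h(x)\propto x^2$ it is the rSME$_+$ of Lin et al. (2016), up to the scale of $\lambda$. The *intercept estimator* uses the same penalty and also minimizes over $\eta$.

## 3. Theory

### 3.1 Setup and notation

The data are $n$ independent draws from (1.1) with parameter $\mathbf K^*$. Its edge set $S$ has maximum degree at most $d$, where $d\ge1$. We identify a symmetric matrix $\Delta$ with the vector $(\delta,\beta)$ of its diagonal entries and its entries above the diagonal. The index set $T$ consists of $S$ and the diagonal.

Let $w$ be the gradient of $\hat J(\cdot,0)$ at $\mathbf K^*$, and let $\hat\Gamma$ be its Hessian. With $\psi_j=h(X_j)(\mathbf K^*X)_j-h'(X_j)$,

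$$
w_{jj}=\mathbb E_n[\psi_jX_j-h(X_j)],\qquad w_{jk}=\mathbb E_n[\psi_jX_k+\psi_kX_j],\qquad \Delta^T\hat\Gamma\Delta=\sum_j\mathbb E_n[h(X_j)(\Delta X)_j^2].
$$

Integration by parts gives $E[\psi_jf(X)]=E[h(X_j)\partial_jf(X)]$ for polynomials $f$, so $Ew=0$. Put $\Gamma^*=E\hat\Gamma$.

### 3.2 Irrepresentability

We impose irrepresentability on the Hessian over symmetric matrices, as Zhang and Zou (2014) did for Gaussian data.

**Assumption 1** (for a matrix $\Gamma$, with constants $\alpha\in(0,1]$, $c_\Gamma$, $c_\Pi$). The block $\Gamma_{TT}$ is invertible, and with $\Pi=\Gamma_{T^cT}\Gamma_{TT}^{-1}$,

$$
\|\Pi_{\cdot S}\|_{\infty,\infty}\le1-\alpha,\qquad \|\Gamma_{TT}^{-1}\|_{\infty,\infty}\le c_\Gamma,\qquad 1+\|\Pi\|_{\infty,\infty}\le c_\Pi.
$$

Under weak interactions, $\Gamma^*$ is close to its value $\Gamma^0$ at $\mathbf K^*=\mathbf I$. Let $B$ be the unsigned incidence matrix of the complete graph, so that $(B\beta)_j=\sum_{k\ne j}\beta_{jk}$. By independence,

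$$
\Delta^T\Gamma^0\Delta=b\|\delta\|_2^2+2a\mu\,\delta^TB\beta+\mu^2\|B\beta\|_2^2+2\sigma^2\|\beta\|_2^2.
$$

Eliminating $\delta$ and using $2\sigma^2/\mu^2=\pi-2$ leaves the Schur complement

$$
H=2\sigma^2(I+\gamma^{-1}B^TB). \tag{3.1}
$$

For $z\in\mathbb R^S$, let $u=(\gamma I+B_SB_S^T)^{-1}B_Sz$. Equivalently, $u$ solves

$$
\gamma u_k=\sum_{l:\{k,l\}\in S}(z_{kl}-u_k-u_l),\qquad k=1,\dots,m. \tag{3.2}
$$

Direct multiplication shows that

$$
H_{SS}^{-1}z=\frac{z-B_S^Tu}{2\sigma^2},\qquad H_{eS}H_{SS}^{-1}z=u_j+u_k\quad\text{for }e=\{j,k\}\notin S. \tag{3.3}
$$

Irrepresentability thus reduces to an extremal problem for (3.2). Define

$$
U=\frac{d}{\sqrt{(\gamma+d)^2-4(d-1)}-d+2},\qquad \gamma_d=\sqrt{9d^2-8d}-d. \tag{3.4}
$$

Then $2U<1$ if $\gamma>\gamma_d$, and $2U>1$ if $\gamma<\gamma_d$. Also, $U\le d/\gamma$ and $2d-2\le\gamma_d\le2d$.

For $d\ge2$, the *alternating tree* of depth $R$ has all its leaves at depth $R$, and all its other nodes have degree $d$. An edge between depths $r$ and $r+1$ is said to have level $r$ and carries the sign $z_e^*=(-1)^r$.

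**Lemma 1.** *On every graph of maximum degree at most $d$, the solution of (3.2) satisfies $\|u\|_\infty\le U\|z\|_\infty$. On the alternating tree with $z=z^*$, its value at the root tends to $U$ as $R\to\infty$.*

*Proof.* Assume $\|z\|_\infty\le1$. Let $\rho$ be the smallest positive solution of $\rho^{-1}+(d-1)\rho=\gamma+d$. Then $\rho<1$ and $(d-1)\rho<1$. The square root in the definition of $U$ equals $\rho^{-1}-(d-1)\rho$, so

$$
U=\frac{d\rho\,\tau_0}{1-\rho^2},\qquad\text{where }\tau_0=\frac{1-\rho}{1-(d-1)\rho}.
$$

Give each node $k$ exactly $d$ slots. The slot for a neighbor $l$ holds $v_{kl}=z_{kl}-u_l-\rho u_k$, and each unused slot holds $(1-\rho)u_k$. Equation (3.2) becomes

$$
(\rho^{-1}-\rho)u_k=\text{sum of the slots at }k. \tag{3.5}
$$

For an edge $\{j,k\}$, subtracting $v_{kj}$ from both sides and rearranging gives

$$
v_{jk}=(1-\rho)z_{jk}-\rho\cdot(\text{sum of the slots at }k\text{ other than }v_{kj}). \tag{3.6}
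$$

Let $\tau$ be the largest absolute value in any slot. By (3.5), $\|u\|_\infty\le d\rho\tau/(1-\rho^2)$. An unused slot therefore has absolute value at most $d\rho\tau/(1+\rho)$, which is less than $\tau$ unless $\tau=0$. Hence (3.6) gives $\tau\le1-\rho+(d-1)\rho\tau$. This says $\tau\le\tau_0$ and proves the first claim.

On the alternating tree, let $j$ have depth $r$ and let $k$ be a child of $j$. By symmetry, $s_r=(-1)^rv_{jk}$ depends only on $r$. Equation (3.6) gives $s_r=1-\rho+(d-1)\rho s_{r+1}$ for $r\le R-2$. Thus $|s_0-\tau_0|\le2\tau_0((d-1)\rho)^{R-1}\to0$. By (3.5), the value at the root is $d\rho s_0/(1-\rho^2)\to U$. ∎

**Lemma 2.** *If $\gamma>\gamma_d$, then for every graph of maximum degree at most $d$, the matrix $\Gamma^0$ satisfies Assumption 1 with $\alpha=1-2U$, $c_\Gamma=10d$ and $c_\Pi=6$.*

*Proof.* Solve $\Gamma^0_{TT}(\delta,\beta)=(y,z)$, where $\|y\|_\infty,\|z\|_\infty\le1$. This gives

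$$
\delta=(y-a\mu B_S\beta)/b,\qquad H_{SS}\beta=z':=z-(a\mu/b)B_S^Ty,
$$

and $\|z'\|_\infty\le3$. By (3.3) and Lemma 1, $\|\beta\|_\infty\le3/\sigma^2<9$, so $\|\delta\|_\infty\le10d$. For $e=\{j,k\}\notin S$,

$$
\Gamma^0_{eT}(\delta,\beta)=(a\mu/b)(y_j+y_k)+H_{eS}H_{SS}^{-1}z'.
$$

Its absolute value is at most $2+6U\le5$, and at most $2U$ when $y=0$. ∎

### 3.3 Main Results

Throughout, $h$ is admissible. The first result does not require weak interactions. Put

$$
\varepsilon_n=\sqrt{\frac Ln}+\frac{L\,h(\sqrt L)}{n}.
$$

**Theorem 1.** *Suppose that $\Gamma^*$ satisfies Assumption 1 and that $E\exp(X_j^2/s^2)\le2$ for all $j$. There is a constant $C$, depending only on $h$ and $s$, such that if*

$$
Cd\,c_\Gamma c_\Pi\,\varepsilon_n\le\alpha\qquad\text{and}\qquad\lambda\ge C\alpha^{-1}c_\Pi(1+\|\mathbf K^*\|_{\infty,\infty})\,\varepsilon_n,
$$

*then the following hold with probability at least $1-1/m$.*

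*(a) The centered estimator $\hat{\mathbf K}$ is unique, has no false edge, and satisfies $\|\hat{\mathbf K}-\mathbf K^*\|_\infty\le3c_\Gamma\lambda$.*

*(b) If $\min_{e\in S}|\kappa_e^*|>3c_\Gamma\lambda$, it recovers all edges and their signs.*

For $h(x)\propto x^2$, with the other constants fixed, the sample size condition is $n\ge C\{d^2\log m+d(\log m)^2\}$. The constant involves a sub-Gaussian bound on the marginals, as in Yu et al. (2018), where Lin et al. (2016) use a moment bound.

We now turn to sharp results. Let $\mathcal K(m,d,\theta)$ be the set of symmetric $m\times m$ matrices with unit diagonal, off-diagonal entries in $\{0,\pm\theta\}$, and maximum degree at most $d$. **From here on, $h$ and $d$ are fixed and $0<\theta\le\theta_0$, where $\theta_0\le1/(2d)$ is a sufficiently small constant depending only on $h$ and $d$.** We use two terms.

- An estimator *succeeds* if there is a $\lambda$, depending only on $h,d,\theta$, with the following property. For every $\mathbf K^*\in\mathcal K(m,d,\theta)$, with probability at least $1-2/m$, the minimizer is unique and has the correct edges and signs.
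- An estimator *fails* along a sequence with $m\to\infty$ and $n\to\infty$ if there are $\mathbf K^*\in\mathcal K(m,d,\theta)$ such that
$$
\Pr(\text{for some }\lambda\ge0,\text{ some minimizer has edge set }S)\to0.
$$
Here $\theta$ may be fixed or may vary with $m$.

Failure therefore rules out every method of tuning $\lambda$, including one that knows the true graph.

**Theorem 2** (critical degree). *If $\gamma(h)<\gamma_d$, the centered estimator fails along every sequence with $m,n\to\infty$. The graph can be taken to be two fixed trees together with isolated nodes.*

**Theorem 3** (sample size). *Let*

$$
N=\frac{\log m}{\theta^2}+\frac{h(\sqrt{\log m})\,\log m}{\theta}.
$$

*(a) Both estimators fail if $n\le c_hN$, already for a graph with one edge.*

*(b) If $\gamma(h)>\gamma_d$, the centered estimator succeeds if $n\ge C_{h,d}N$.*

*(c) For every $d$, the intercept estimator succeeds if $n\ge C_hN$.*

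*The positive constants depend only on their subscripts.*

Since $\gamma_4\approx6.58$ and $\gamma_5\approx8.60$, Example 1 gives the following.

**Corollary 1.** *Consider the rSME$_+$ at a fixed $\theta\le\theta_0$. If $d\le4$, it succeeds for $n\ge C(\log m)^2$ and fails for $n\le c(\log m)^2$, where $c,C$ depend on $\theta$. If $d\ge5$, it fails however fast $n$ grows.*

**Example 1 (cont.).** At fixed $\theta\le\theta_0$, the centered estimator with a power weight behaves as follows.

| $h(x)$ | $\gamma(h)$ | Largest $d$ at which it can succeed | Order of the sample size |
|---|---|---|---|
| $x$ | 5.32 | 3 | $(\log m)^{3/2}$ |
| $x^2$ | 7.55 | 4 | $(\log m)^2$ |
| $x^p$, $p\to\infty$ | $\sim(2\pi-4)p$ | $\sim(\pi-2)p$ | $(\log m)^{1+p/2}$ |

Among power weights that can succeed at degree $d$, the best exponent of $\log m$ is therefore $(1+o(1))d/(2\pi-4)$.

Bounded weights restore the exponent one, but the constant must then grow quickly with $d$.

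**Theorem 4** (best weight). *Let $A_d=\sqrt{d/(2\pi-4)}$. For every $\epsilon\in(0,1)$ there is a $d_0$ such that the following hold for all $d\ge d_0$.*

*(a) For every admissible $h$ and $\theta\le\theta_0(h,d)$, the centered estimator fails if $n\le e^{(1-\epsilon)A_d}\,\theta^{-2}\log m$.*

*(b) There is a bounded admissible $h$ such that, for $\theta\le\theta_0(h,d)$, it succeeds if $n\ge e^{(1+\epsilon)A_d}\,\theta^{-2}\log m$.*

**Remark 1.** Lin et al. (2016) write irrepresentability in terms of the $m^2\times m^2$ block-diagonal matrix with blocks $E[h(X_j)XX^T]$. This is the Hessian when the symmetry constraint is dropped, and the proof of Theorem 1 applies unchanged to that unconstrained estimator.

For the symmetric estimator, the block-diagonal condition, with the diagonal counted in the support, is not sufficient. At $\mathbf K^*=\mathbf I$ the $j$th block is $M=\operatorname{diag}(\omega)+\bar\mu\bar\mu^T$, where $(\bar\mu_j,\omega_j)=(a,b-a^2)$ and $(\bar\mu_l,\omega_l)=(\mu,\sigma^2)$ for $l\ne j$. For any index set $\mathcal N$ with $j\in\mathcal N$ and $k\notin\mathcal N$,

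$$
\|M_{k\mathcal N}M_{\mathcal N\mathcal N}^{-1}\|_1=\frac{\sum_{l\in\mathcal N}\mu\bar\mu_l/\omega_l}{1+\sum_{l\in\mathcal N}\bar\mu_l^2/\omega_l}<1.
$$

By Lemma A.3, the condition thus holds uniformly on $\mathcal K(m,d,\theta)$ for every fixed $d$ and small $\theta$. This includes the models of Theorem 2.

## 4. Proofs

Set $X_0=1$, and define

$$
\Xi=\max\big|(\mathbb E_n-E)[f(X_j)X_kX_l]\big|,
$$

where the maximum is over $f\in\{h,h'\}$, $1\le j\le m$ and $0\le k,l\le m$.

### 4.1 Proof of Theorem 1

The following form of the primal-dual witness argument allows any reference matrix $\Gamma$.

**Lemma 3.** *Suppose that $\Gamma$ satisfies Assumption 1, that $\lambda>0$, and that*

$$
\|(\hat\Gamma-\Gamma)_{\cdot T}\|_{\infty,\infty}\le\frac{\alpha}{4c_\Gamma c_\Pi},\qquad \|w\|_\infty\le\frac{\alpha\lambda}{4c_\Pi}.
$$

*Then the minimizer is unique, is supported on $T$, and has entrywise error at most $3c_\Gamma\lambda$.*

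*Proof.* Let $\mathbf R=\hat\Gamma-\Gamma$. A Neumann series gives $\|\hat\Gamma_{TT}^{-1}\|_{\infty,\infty}\le2c_\Gamma$. In particular, the positive semidefinite matrix $\hat\Gamma_{TT}$ is positive definite. For $\hat\Pi=\hat\Gamma_{T^cT}\hat\Gamma_{TT}^{-1}$, we have

$$
\hat\Pi-\Pi=(\mathbf R_{T^cT}-\Pi\mathbf R_{TT})\hat\Gamma_{TT}^{-1},
$$

so $\|\hat\Pi-\Pi\|_{\infty,\infty}\le\alpha/2$.

The minimizer restricted to $T$ has error $-\hat\Gamma_{TT}^{-1}(w_T+\lambda z)$, where $\|z\|_\infty\le1$ and $z$ vanishes outside $S$. This error is at most $3c_\Gamma\lambda$ in each entry. At that point, the gradient of the loss on $T^c$ is $w_{T^c}-\hat\Pi w_T-\lambda\hat\Pi z$. Its entries are bounded by

$$
(c_\Pi+\tfrac12)\|w\|_\infty+(1-\tfrac\alpha2)\lambda<\lambda.
$$

The restricted minimizer is therefore a global minimizer. The strict inequality forces every minimizer to vanish on $T^c$, which gives uniqueness. ∎

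Each row of $\hat\Gamma_{\cdot T}$ has at most $2(d+1)$ entries that are not identically zero, and each of these is a sum of at most two of the averages defining $\Xi$. Together with $Ew=0$, this gives

$$
\|(\hat\Gamma-\Gamma^*)_{\cdot T}\|_{\infty,\infty}\le8d\,\Xi,\qquad\|w\|_\infty\le2(1+\|\mathbf K^*\|_{\infty,\infty})\,\Xi. \tag{4.1}
$$

By Lemma A.2, $\Xi\le C\varepsilon_n$ with probability at least $1-1/m$. Lemma 3 with $\Gamma=\Gamma^*$ proves (a), and (b) follows. ∎

### 4.2 Necessary conditions for recovery

Our lower bounds use matrices $\mathbf K^*\in\mathcal K(m,d,\theta)$ whose signed graph consists of a fixed *core* and otherwise isolated nodes. Let $\Lambda$ be the infimum of those $\lambda\ge0$ for which some minimizer has no edge at any of the isolated nodes, with $\inf\emptyset=\infty$.

**Lemma 4.** *There is a $c>0$, depending only on $h$, such that for either estimator, with probability tending to one as $m,n\to\infty$,*

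$$
\Lambda\ge\min\Big\{c,\ \frac18\sqrt{\frac{VL}n}\Big\}\qquad\text{and}\qquad\Lambda\ge c\min\Big\{1,\ \frac{L\,h(\sqrt L)}n\Big\}.
$$

*In particular, $\sqrt n\,\Lambda\to\infty$ in probability.*

*Proof.* Let $Y,Y'$ be the variables at two isolated nodes. They are independent and half-normal; call their joint law $P$. Suppose a minimizer has no edge at either node. Its diagonal entry $\hat\kappa$ and intercept $\hat\eta$ at the first node satisfy

$$
\hat\kappa\,\mathbb E_n[Y^2h(Y)]-\hat\eta\,\mathbb E_n[Yh(Y)]=\mathbb E_n[Yh'(Y)+h(Y)]. \tag{4.2}
$$

The centered estimator has $\hat\eta=0$. The intercept estimator instead satisfies

$$
\hat\kappa\,\mathbb E_n[Yh(Y)]-\hat\eta\,\mathbb E_n[h(Y)]=\mathbb E_n[h'(Y)]. \tag{4.3}
$$

Integration by parts gives $E[Zh'(Z)+h(Z)]=b$ and $Eh'(Z)=a$. Both population systems are nonsingular, with solution $(1,0)$.

Optimality in the coordinate joining the two nodes requires $\lambda\ge|D|$. Here $D=D_1+D_2$,

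$$
D_1=\mathbb E_n\big[\{h(Y)(\hat\kappa Y-\hat\eta)-h'(Y)\}Y'\big], \tag{4.4}
$$

and $D_2$ exchanges the roles of the nodes. The statistic $D$ depends only on these two columns of the data. For large $m$ there are at least $m/4$ disjoint pairs of isolated nodes, and they are independent. So an event for $D$ of probability at least $\frac14m^{-1/2}$ occurs for some pair with probability tending to one. We construct two such events.

*Step 1: a change of measure.* Put

$$
\psi(y)=yh(y)-h'(y),\qquad \xi=\psi(Y)(Y'-\mu)+\psi(Y')(Y-\mu).
$$

Integration by parts gives $E\psi(Z)=0$ and $E\psi(Z)^2=V+Eh'(Z)^2$. Hence $E[\xi\mid Y]=E[\xi\mid Y']=0$, and

$$
E\xi^2=2\sigma^2E\psi(Z)^2+2(E[Z\psi(Z)])^2>V/4.
$$

Truncate $\xi$ at a high level, center it in each argument, and normalize. This produces a bounded function $F$ with

$$
E[F\mid Y]=E[F\mid Y']=0,\qquad EF^2=1,\qquad E[F\xi]\ge\sqrt V/2.
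$$

Let $Q$ have density $1+tF$ with respect to $P$, where

$$
t=\min\Big\{\frac1{2\|F\|_\infty},\ \frac12\sqrt{\frac Ln}\Big\}.
$$

The marginals of $Q$ are half-normal, so $\hat\kappa-1$ and $\hat\eta$ are $O_P(n^{-1/2})$ under $Q^n$. The density of $Q$ is at most $3/2$, so Chebyshev's inequality gives, uniformly in $t$,

$$
D=\mathbb E_n[\psi(Y)Y'+\psi(Y')Y]+O_P(n^{-1/2})=tE[F\xi]+O_P(n^{-1/2}).
$$

Since $t\sqrt n\to\infty$, the event $\mathcal A=\{D\ge t\sqrt V/4\}$ eventually has $Q^n(\mathcal A)\ge1/2$. Moreover, $\mathrm{KL}(Q^n\|P^n)\le nt^2\le L/4$. The data processing inequality gives

$$
Q^n(\mathcal A)\log\frac1{P^n(\mathcal A)}\le\mathrm{KL}(Q^n\|P^n)+\log2.
$$

Thus $P^n(\mathcal A)\ge\frac14m^{-1/2}$, which proves the first bound.

*Step 2: one large observation.* Let $r$ be the largest number with $r\le\sqrt L/2$ and $r^2h(r)\le n$. Then $r\to\infty$. By (2.1), the quantity $q=r^2h(r)/n$ satisfies

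$$
c\min\{1,Lh(\sqrt L)/n\}\le q\le1.
$$

For large $r$, the first observation of $(Y,Y')$ lies in $[r,r+1]^2$ with probability at least $e^{-2r^2}\ge m^{-1/2}$. Condition on this event.

By (2.1), that observation contributes $(1+o(1))q$ to each of $\mathbb E_n[Y^2h(Y)]$ and $\mathbb E_n[YY'h(Y)]$. It contributes $o(q)$ to every other average in (4.2)–(4.4). The remaining observations contribute the population means plus $O_P(n^{-1/2})$. The resulting linear systems are uniformly nonsingular for $q\in[0,1]$. Up to errors $o(q)+O_P(n^{-1/2})$, the centered estimator therefore has

$$
\hat\kappa=\frac b{b+q},\qquad D_1=\hat\kappa(a\mu+q)-a\mu=\frac{(b-a\mu)q}{b+q}.
$$

Up to the same errors, the intercept estimator has

$$
\hat\kappa=\frac{b-a^2}{b-a^2+q},\qquad\hat\eta=a(\hat\kappa-1),\qquad D_1=\hat\kappa(a\mu+q)-\hat\eta\mu-a\mu=\hat\kappa q.
$$

The same formulas hold for $D_2$. So for some constant $M$, we have $D\ge cq-M/\sqrt n$ with conditional probability at least $1/2$. Consequently $\Lambda\ge cq-M/\sqrt n$ with probability tending to one. By Step 1, also $\Lambda\ge M/\sqrt n$ with probability tending to one. Adding the two inequalities gives $\Lambda\ge cq/2$. ∎

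Now suppose a minimizer has edge set $S$. Then $\lambda\ge\Lambda$, and the optimality conditions within the core involve only the core variables. Write $\hat\kappa$ and $\theta z^*$ for the vectors of estimated and true off-diagonal entries in the core. Eliminating the unpenalized parameters gives

$$
\hat H(\hat\kappa-\theta z^*)+\bar w+\lambda\hat z=0,\qquad\hat z\in\partial\|\hat\kappa\|_1, \tag{4.5}
$$

where $\hat H$ is the Schur complement of the core Hessian and $\bar w$ is the corresponding reduced gradient. Neither depends on $\lambda$. The core has fixed size, so Lemma A.3 and Chebyshev's inequality give, uniformly in $\theta\le\theta_0$,

$$
\hat H=H+O(\theta)+O_P(n^{-1/2}),\qquad\bar w=O_P(n^{-1/2})=o_P(\Lambda). \tag{4.6}
$$

For the centered estimator, $H$ is (3.1) on the core. For the intercept estimator, $H=2\sigma^2I$ by (4.10) below.

### 4.3 Proof of Theorem 2

Since $\gamma_1=0$, we have $d\ge2$. Take as the core two copies of the alternating tree of depth $R$, and let $e_0$ be the pair formed by their roots. Because $2U>1$, Lemma 1 and (3.3) allow us to fix $R$ so that

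$$
H_{e_0S}H_{SS}^{-1}z_S^*>1. \tag{4.7}
$$

We claim that, for some $\epsilon>0$, equation (4.5) has no solution with support exactly $S$ whenever

$$
\theta,\lambda>0,\qquad\|\hat H-H\|_\infty\le\epsilon,\qquad\|\bar w\|_\infty\le\epsilon\lambda.
$$

By (4.6) and Lemma 4, the claim proves the theorem for small $\theta_0$.

Suppose the claim is false, and take a sequence of such solutions with $\epsilon\to0$. The conditions are invariant under a common rescaling of $(\hat\kappa,\theta,\lambda,\bar w)$, so assume $\theta+\lambda=1$. Then $\hat\kappa$ is bounded. Pass to a subsequence along which $\hat z_S$ equals a fixed $z\in\{\pm1\}^S$ and $(\hat\kappa_S,\theta,\lambda)\to(\kappa,\bar\theta,\bar\lambda)$. In the limit,

$$
H_{SS}\kappa+\bar\lambda z=\bar\theta H_{SS}z_S^*,\qquad z\in\partial\|\kappa\|_1. \tag{4.8}
$$

We have $\bar\theta>0$. Otherwise, multiplying (4.8) by $\kappa^T$ would give $\kappa=0$ and then $z=0$.

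We next show that $z=z_S^*$. By (4.8), $\kappa$ is the unique minimizer of a strictly convex function that is invariant under the depth-preserving automorphisms of the core. Thus $\kappa_e=z_e^*y_r$ on edges of level $r$, for some numbers $y_0,\dots,y_{R-1}$. Let $c_r$ be the number of children of a node at depth $r$, so that $c_r\ge c_{r+1}$ and $c_R=0$. Set $y_{-1}=y_R=0$. For $e$ of level $r$, formula (3.1) gives

$$
z_e^*(H_{SS}\kappa)_e=2\sigma^2\Big[y_r+\frac{(c_r+1)y_r-y_{r-1}-c_{r+1}y_{r+1}}\gamma\Big]=:G_r.
$$

Substituting $y_0=\dots=y_{R-1}=1$ in this formula shows that $z_e^*(H_{SS}z_S^*)_e>0$. Hence (4.8) implies

$$
G_r+\bar\lambda z_e^*z_e>0\quad\text{for every edge }e\text{ of level }r.
$$

If the smallest $y_r$ were negative, then $G_r<0$ and $z_e^*z_e=-1$ at that level, a contradiction. So all $y_r\ge0$. If $y_r>0$, then $z_e=z_e^*$. If $y_r=0$, then $G_r\le0$, which again forces $z_e=z_e^*$.

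Thus $\hat z_S=z_S^*$ along the subsequence. Solving (4.5) for the coordinate $e_0$ gives

$$
\hat z_{e_0}=\hat H_{e_0S}\hat H_{SS}^{-1}(z_S^*+\bar w_S/\lambda)-\bar w_{e_0}/\lambda.
$$

By (4.7), this converges to a number greater than one, contradicting $|\hat z_{e_0}|\le1$. ∎

**Remark 2.** The proof applies to any depth $R$ for which (4.7) holds. For $R=1$, equation (3.2) gives the root value $d/(d+\gamma+1)$. For the rSME$_+$, a core of two stars with nine leaves each is therefore already a counterexample.

### 4.4 Proof of Theorem 3

(a) Take a single edge as the core. Then $H$ is the number $2\sigma^2+2\mu^2(1-a^2/b)$ or $2\sigma^2$, depending on the estimator, and both lie in $(0,2)$. For small $\theta_0$, (4.6) gives $0<\hat H\le2$ and $|\bar w|\le\Lambda/2$ with probability tending to one.

If the graph is recovered, multiplying (4.5) by $\hat z=\operatorname{sign}(\hat\kappa)$ yields

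$$
\Lambda\le\lambda\le\hat H\theta+|\bar w|\le2\theta+\Lambda/2,
$$

so $\Lambda\le4\theta$. Choose $4\theta_0$ smaller than the constant $c$ in Lemma 4. That lemma then shows that both estimators fail if

$$
n<\max\Big\{\frac{VL}{1024\,\theta^2},\ \frac{c\,L\,h(\sqrt L)}{4\theta}\Big\}. \tag{4.9}
$$

Since $V\ge1$, this proves (a).

(b) Apply Lemma 3 with $\Gamma=\Gamma^0$, the constants of Lemma 2, and $\lambda=\theta/(40d)$. The resulting error bound is $3\theta/4$, so all edges and signs are recovered. By Lemma A.3, each entry of $\Gamma^*-\Gamma^0$ is at most $C_hd\theta$ in absolute value. In view of (4.1), the hypotheses of Lemma 3 hold if

$$
8d\,\Xi+C_hd^2\theta\le\frac\alpha{240d},\qquad\|w\|_\infty\le\frac{\alpha\theta}{960d}. \tag{$*$}
$$

We have $\|w\|_\infty\le5\Xi$. By Lemmas A.2 and A.3, $\Xi\le C_h\varepsilon_n$ with probability at least $1-1/m$. Taking $n/N$ large makes $\varepsilon_n/\theta$ as small as desired, so $(*)$ holds for small $\theta_0$.

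(c) Write $\mathbf K-\mathbf K^*=(\delta,\beta)$, and replace the unpenalized parameter $\eta_j$ by $\zeta_j=a\delta_j+\mu(B\beta)_j-\eta_j$. The quadratic form of the Hessian becomes

$$
\sum_j\mathbb E_n\Big[h(X_j)\Big\{\zeta_j+\delta_j(X_j-a)+\sum_{k\ne j}\beta_{jk}(X_k-\mu)\Big\}^2\Big].
$$

At $\mathbf K^*=\mathbf I$, its expectation is

$$
\|\zeta\|_2^2+(b-a^2)\|\delta\|_2^2+2\sigma^2\|\beta\|_2^2. \tag{4.10}
$$

Add the coordinates $\zeta_j$ to $T$; the proof of Lemma 3 is unchanged. The diagonal matrix defined by (4.10) satisfies Assumption 1 with $\alpha=c_\Pi=1$ and with $c_\Gamma$ depending only on $h$.

The gradient still has mean zero, and its entries are at most $C_h\Xi$. Each row of the Hessian has at most $2(d+2)$ nonzero entries in $T$, so the Hessian error in Lemma 3 is at most $C_hd(\Xi+d\theta)$. Take $\lambda=\theta/(4c_\Gamma)$. The lemma applies once $\theta\le c_h/d^2$ and $\Xi\le c_h\theta$. The latter holds with probability at least $1-1/m$ if $n\ge C_hN$. ∎

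### 4.5 Proof of Theorem 4

(a) If $\gamma(h)<\gamma_d$, Theorem 2 applies. Otherwise $\gamma(h)\ge2d-2$, and we show that $V$ must be large.

Let $\nu_t$ be the law of $Z$ given $Z>t$, and let $b_t$ be its second moment. Under $\nu_t$, the variable $t(Z-t)$ has density proportional to $e^{-y-y^2/(2t^2)}$ on $y>0$. Hence $\operatorname{Var}(\nu_t)\sim t^{-2}$ and $b_t\sim t^2$ as $t\to\infty$. By continuity, for each $\epsilon'>0$ there is a $C_{\epsilon'}$ such that

$$
\operatorname{Var}(\nu_t)\ge\frac1{(1+\epsilon')b_t+C_{\epsilon'}}\qquad\text{for all }t\ge0.
$$

Since $h(x)=\int_0^xh'(t)\,dt$ and $h'\ge0$, the law $\nu$ is a mixture of the $\nu_t$, with mixing density $h'(t)\Pr(Z>t)$. The variance of a mixture is at least the mean of the variances. Jensen's inequality therefore gives $b-a^2\ge\{(1+\epsilon')b+C_{\epsilon'}\}^{-1}$, and

$$
2d-2\le\gamma(h)\le(\pi-2)\,b\,\{(1+\epsilon')b+C_{\epsilon'}\}.
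$$

As $\epsilon'$ is arbitrary, $b\ge(2-o(1))A_d$ when $d\to\infty$, uniformly in $h$.

For $0<s<1/2$, the inequalities of Jensen and Cauchy–Schwarz give

$$
e^{sb/2}\le E[h(Z)e^{sZ^2/2}]\le V^{1/2}(1-2s)^{-1/4}.
$$

Fixing $s$ close to $1/2$, we obtain $V>1024\,e^{(1-\epsilon)A_d}$ for all large $d$. The claim follows from (4.9).

(b) Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Set

$$
h_t(x)=\frac{\chi(t^2(x-t))}{E\chi(t^2(Z-t))}.
$$

Under the associated law $\nu$, the variable $t(Z-t)$ has density proportional to $\chi(ty)e^{-y-y^2/(2t^2)}$. Its moments converge to those of a standard exponential variable, so $\gamma(h_t)\sim(\pi-2)t^4$. The denominator of $h_t$ is at least $\Pr(Z>t+t^{-2})\ge ce^{-t^2/2}/t$. For large $t$, it follows that

$$
V':=E\big[\{h_t(Z)^2+h_t'(Z)^2\}(1+Z)^4\big]\le t^Ce^{t^2/2}.
$$

Choose $t^2/2=(1+\epsilon/2)A_d$. For large $d$, we then have $\gamma(h_t)>2d+1$. Add a small multiple of $1-e^{-x}$ and renormalize. This gives an admissible weight $h$ with $h,h',h''$ bounded and $\gamma(h)>2d+1$, and with $V'$ changed by at most a factor of two. Since $U\le d/\gamma$, Lemma 2 applies with $\alpha\ge1/(2d+1)$.

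It remains to check $(*)$ while tracking the variance. By Lemma A.3, the summands of $w$ have second moment at most $CV'+C_hd\theta$, with $C$ absolute. For small $\theta_0$ this is at most $2CV'$. Because $h$ and $h'$ are bounded, their $r$th absolute moments are at most $r!\,C_h^r$. Lemma A.1 therefore applies with variance parameter $2CV'$ and a scale parameter depending only on $h$. A union bound gives, with probability at least $1-1/m$,

$$
\|w\|_\infty\le C\sqrt{V'L/n}+C_hL/n.
$$

Let $n\ge C'd^4V'L/\theta^2$ for a large absolute constant $C'$. The first term is then at most $\alpha\theta/(1920d)$, and the second is at most $C_h\theta^2$. By Lemma A.2, also $\Xi\le C_h\theta$ with probability at least $1-1/m$. Thus $(*)$ holds for small $\theta_0$. Finally, $C'd^4V'\le e^{(1+\epsilon)A_d}$ for large $d$. ∎

## 5. Discussion

Under weak interactions, non-negative score matching has two separate limitations. An unbounded weight lets a single observation create a false edge, which costs a factor $h(\sqrt{\log m})$ at fixed $\theta$. Omitting the intercept couples all coefficients at a node, which produces the critical degree. A bounded weight together with an unpenalized intercept removes both. For exact graph recovery, it can therefore pay to estimate the intercept even when it is known to be zero.

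The experiments of Lin et al. (2016) on the exponent used chains with $m\in\{20,25,30\}$. Over that range $\log m$ changes by less than 15%, so they say little about the asymptotic exponent.

Our lower bounds concern the exact support of the minimizers in Section 2.2, in the worst case over $\mathcal K(m,d,\theta)$. They do not cover thresholding, a penalized diagonal, the diagonal amplification of Yu et al. (2019), or weights that are non-monotone or vary with $m$, $n$ or $\theta$. We have not optimized $\theta_0$, and the boundary case $\gamma(h)=\gamma_d$ remains open.

## Appendix A: Concentration results

**Lemma A.1** (Bernstein's inequality; Boucheron et al., 2013, Theorem 2.10). *If $E|Y|^r\le\frac12r!\,vc^{r-2}$ for all integers $r\ge2$, then for all $t>0$,*

$$
\Pr\big(|(\mathbb E_n-E)Y|>\sqrt{2vt/n}+ct/n\big)\le2e^{-t}.
$$

**Lemma A.2.** *If $E\exp(X_j^2/s^2)\le2$ for all $j$, then $\Xi\le C_{h,s}\,\varepsilon_n$ with probability at least $1-1/m$.*

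*Proof.* Let $Y=f(X_j)X_kX_l$ be one of the variables defining $\Xi$, and let $W=\max\{1,X_j,X_k,X_l\}$. Then $0\le Y\le CW^2\bar h(W)$, and $\Pr(W>t)\le6e^{-t^2/s^2}$ for $t\ge1$.

Put $M=\max\{1,2s\sqrt{\log(mn)}\}$ and $\tilde Y=Y\mathbf 1\{W\le M\}$. With probability at least $1-1/(2m)$, no entry of the data matrix exceeds $M$. By Cauchy–Schwarz, $E(Y-\tilde Y)\le C/n$, and for $r\ge2$,

$$
E\tilde Y^r\le C^r\bar h(M)^{r-2}E[W^{2r}\bar h(W)^2]\le C_1^r\,r!\,\bar h(M)^{r-2}.
$$

Lemma A.1 and a union bound over $2m(m+1)^2$ variables give

$$
\Xi\le C\{\sqrt{L/n}+\bar h(M)L/n\}
$$

with probability at least $1-1/m$. If $n\le m$, then $\bar h(M)\le Ch(\sqrt L)$ by (2.1). If $n>m$, polynomial growth gives $\bar h(M)\sqrt{L/n}\le C$, so the second term is absorbed by the first. ∎

**Lemma A.3.** *Let $\mathbf K^*\in\mathcal K(m,d,\theta)$ with $d\theta\le1/2$. Then $E\exp(X_j^2/16)\le2$ for all $j$. If $f_1,f_2,f_3$ are locally Lipschitz with polynomially bounded derivatives, then for $r\le3$ and distinct nodes $j_1,\dots,j_r$,*

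$$
\Big|E\prod_{i=1}^rf_i(X_{j_i})-\prod_{i=1}^rEf_i(Z)\Big|\le Cd\theta,
$$

*where $C$ depends only on the $f_i$.*

*Proof.* Let $F_t$ be the distribution function of $N(t,1)$ conditioned to be positive. Given $X_{-j}$, the variable $X_j$ has distribution function $F_{t_j}$, where $t_j=-\sum_{k\ne j}\kappa^*_{jk}X_k$.

The family $F_t$ has a monotone likelihood ratio, so $F_t^{-1}(p)$ is nondecreasing in $t$. The difference $F_t^{-1}(p)-t$ is a quantile of a standard normal variable conditioned to exceed $-t$, so it is nonincreasing in $t$. Hence $|F_t^{-1}(p)-F_0^{-1}(p)|\le|t|$.

It follows that $Z_j=F_0^{-1}(F_{t_j}(X_j))$ is half-normal, is independent of $X_{-j}$, and satisfies $|X_j-Z_j|\le|t_j|$. For $q\ge1$, the finite quantity $M_q=\max_j(EX_j^q)^{1/q}$ therefore satisfies $M_q\le(EZ^q)^{1/q}+d\theta M_q$. Thus $M_q\le2(EZ^q)^{1/q}$, and

$$
E\exp(X_j^2/16)\le E\exp(Z^2/4)=\sqrt2.
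$$

Moreover, $(Et_j^2)^{1/2}\le2d\theta$ and $|f_i(X_j)-f_i(Z_j)|\le C|t_j|(1+X_j+Z_j)^C$. By Hölder's inequality, replacing $X_{j_1}$ by $Z_{j_1}$ changes the expected product by at most $Cd\theta$. The factor $Ef_1(Z)$ then splits off by independence. Repeating this for the remaining factors proves the claim. ∎
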